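\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\eop}{$\quad\blacksquare$\medskip}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Discrete denoising of two-dimensional data\\ with regions of arbitrary shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

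\begin{document}
\maketitle

\begin{abstract}
We study universal denoising of a square array of $n$ symbols observed through a known discrete memoryless channel. The benchmark is a genie that sees the clean array, cuts it into at most $m$ connected regions of any shape with total perimeter at most $B$, and uses the best $k$-th order sliding window denoiser on each. Moon, Weissman and Kim treated regions that are the leaves of a quadtree. We give a scheme that knows neither $m$ nor $B$ and has regret
$$
O\Big(\rho^{2k}\min\Big\{\sqrt{\frac mn},\frac Bn\Big\}+(k+1)\frac Bn\log^{3/4}\frac{16n}{B}\Big),
$$
where $\rho^2$ is a channel constant no larger than the output alphabet size. For fixed $k$, $m\ge2$ and $B\ge32\sqrt n$, this is the minimax rate, including the exponent $3/4$, for every nontrivial channel and loss. For erasure channels the base $\rho$ is also optimal. On quadtrees the same scheme improves the earlier bound by a factor of order at least $(k+1)\sqrt{\log(2n/m)}$. When only the perimeter is constrained, the bound is attained in polynomial time by graph cuts for small $k$ and by semidefinite programming for large $k$.
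\end{abstract}

\section{Introduction}

In discrete denoising, an array over a finite alphabet passes through a known discrete memoryless channel, and its entries are to be estimated from the output. Weissman et al.\ \cite{Dude} showed that no model of the clean array is needed. Their Discrete Universal DEnoiser (DUDE) asymptotically matches a genie that sees the clean array and picks the best sliding window denoiser. The excess loss over such a genie is called the regret. Moon and Weissman \cite{sdude} let the genie switch denoisers along a sequence and matched it with the Shifting DUDE (S-DUDE). Viswanathan and Ordentlich \cite{VO} proved that, even without switches, the regret for $n$ symbols and windows of order $k$ is in general $\Omega(c^k/\sqrt n)$.

For images, the natural genie uses different denoisers on different regions. Moon, Weissman and Kim \cite{MWK} matched this genie when the regions are the $m$ leaves of a quadtree. Their 2-D S-DUDE has regret $O((k+1)|\mcZ|^k\sqrt{(m/n)\log(2n/m)})$, where $\mcZ$ is the output alphabet. They set arbitrary segmentations aside as too hard to learn from noisy data, and left wider classes to future work. Later research has addressed the choice of window size \cite{twice}, the sharing of statistics among contexts \cite{neural}, and the combination of given denoisers \cite{two}. We know of no later improvement of the guarantee in \cite{MWK}.

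Here we remove the restriction on shape. We keep the estimated loss of \cite{sdude,MWK} and add a penalty built from the areas and perimeters of the regions. The right size of this penalty comes from the Leighton--Shor matching theorem \cite{LS,Tal}, which we use in the Gaussian form stated by Ding and Wirth \cite{DW}. The exponent $3/4$ originates in those works. Related penalties are familiar in other problems. Scott and Nowak \cite{SN} used dyadic trees to classify near irregular boundaries at nearly minimax rates. Fan and Guan \cite{FG} showed, for Gaussian noise and squared error, that the graph-cut moves of \cite{BVZ} preserve the statistical guarantees of a boundary penalty. The additional difficulty in our problem is that each region carries its own table of $|\mcZ|^{2k}$ rules, indexed by overlapping noisy contexts.

Our main result, Theorem \ref{thm:main}, shows that the cost of learning the tables and the cost of learning the shapes add. The first is of the same order as for $m$ known square regions. The second depends only linearly on $k$. The theorem also contains a sharper form of the quadtree bound of \cite{MWK}. Theorem \ref{thm:lower} shows that for fixed $k$ the minimax regret has order exactly $(B/n)\log^{3/4}(16n/B)$, and that two connected regions already force this rate. Theorem \ref{thm:alg} gives efficient algorithms.

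Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:main} contains the scheme, the upper and lower bounds, and the algorithms. Section \ref{sec:examples} works out two channels, and Section \ref{sec:conclusion} says what remains open.

\section{Notation, Preliminaries, and Motivation}\label{sec:prelim}

\subsection{Notation}

The clean, noisy and reconstruction alphabets $\mcX,\mcZ,\hat{\mcX}$ are finite, with $|\mcX|\ge2$. The channel matrix $\Pi$ has full row rank and no zero column. The loss is $\Lambda:\mcX\times\hat{\mcX}\to[0,\infty)$. Let $\mcS$ be the set of single-symbol denoisers $s:\mcZ\to\hat{\mcX}$. By the rank assumption we can fix an \emph{estimated loss} $\ell$ such that
\begin{equation}\label{eq:unbiased}
\sum_z\Pi(x,z)\ell(z,s)=\sum_z\Pi(x,z)\Lambda(x,s(z))\qquad\text{for all }x,s.
\end{equation}
The letters $c,C$ denote positive constants that depend only on $\Pi,\Lambda,\ell$ and may change from line to line. We write $\log$ for $\log_2$. Define
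\begin{equation}\label{eq:rho}
\rho=\max_{P_X}\sum_z\sqrt{(P_X\Pi)(z)},
\end{equation}
where the maximum is over input distributions. Then $1<\rho\le\sqrt{|\mcZ|}$, and in particular $k+1\le C\rho^{2k}$.

The sites form the square $\mcT=\{1,\dots,N\}^2$, where $N\ge2$ is a power of two and $n=N^2$. The clean array $x$ is deterministic and $Z$ is the channel output. Fix a window $\mcW\subset\mathbb Z^2\setminus\{0\}$ of any shape with $|\mcW|=2k$, and put $\bar\mcW=\mcW\cup\{0\}$. The context of site $t$ is $\cb_t=(Z_{t+w})_{w\in\mcW}$. For a distribution $q$ on $\mcZ$, $q(\cb)$ denotes the product probability of the context $\cb$. A $k$-th order denoiser is a map $f:\mcZ^{\mcW}\to\mcS$, which applies $f(\cb_t)$ to $Z_t$. The set of these maps is $\mcS_k$.

We let the arrays extend far enough beyond $\mcT$ for all contexts to exist. In \cite{MWK} the sites near the frame are instead omitted from the loss. Our upper bounds hold under that convention too, by deleting the corresponding terms throughout the proofs. The loss of a denoiser $\hat X$ is $L_{\hat X}=\frac1n\sum_{t\in\mcT}\Lambda(x_t,\hat X_t(Z))$.

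\subsection{The 2-D S-DUDE and other known results}

A \emph{dyadic square} is $\mcT$ or a quadrant of a dyadic square. A \emph{quadtree segmentation} is a partition of $\mcT$ into dyadic squares. For $1\le m\le n$, let $D^{\rm QT}_{k,m}$ be the least loss on $(x,Z)$ obtainable from a quadtree segmentation with at most $m$ squares and one member of $\mcS_k$ per square. Solving the tail bound of \cite{MWK} for the deviation gives the following.

\begin{theorem}[{\cite[Theorem 3]{MWK}}]\label{thm:old}
For every $x$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$, the 2-D S-DUDE with parameters $(k,m)$ has loss at most
$$
D^{\rm QT}_{k,m}+C(k+1)\Big(|\mcZ|^k\sqrt{\frac mn\log\frac{2n}m}+\sqrt{\frac\tau n}\Big).
$$
\end{theorem}

Almost sure universality is deduced in \cite[Theorem 4]{MWK} under a summability condition, which requires in particular that $|\mcZ|^{2k}m=o(n)$.

Our proofs use five published facts. Let $g=(g_t)_{t\in\mathbb Z^2}$ be independent standard Gaussians and $g(A)=\sum_{t\in A}g_t$. Let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$.

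\begin{enumerate}
\item[(F1)] \emph{Concentration} \cite{BLM}. Suppose that changing the $i$-th of several independent arguments changes a function by at most $b_i$. Then the function exceeds its mean by more than $(\frac\tau2\sum b_i^2)^{1/2}$ with probability at most $e^{-\tau}$. A $b$-Lipschitz function of $g$ exceeds its mean by more than $y\ge0$ with probability at most $e^{-y^2/(2b^2)}$.

\item[(F2)] \emph{Majorizing measures} \cite[Chapter 2]{Tal}. For finite $\mcU\subset\mathbb R^{\mcT}$, put $\omega(\mcU)=E\max_{u\in\mcU}\langle g,u\rangle$. There are subsets $\mcU_0,\mcU_1,\dots$ of $\mcU$ with $|\mcU_i|\le2^{2^i}$ such that $\sum_i2^{i/2}\dist(u,\mcU_i)\le C\omega(\mcU)$ for all $u\in\mcU$, in Euclidean distance.

\item[(F3)] \emph{Leighton--Shor estimate} \cite[Theorem 1.6 and Proposition 2.2]{DW}. For a square $Q$ of side $h\ge2$, let $R_Q$ be the maximum of $|g(A)|/|\partial A|$ over nonempty $A\subset Q$. Then
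$$c\log^{3/4}h\le ER_Q\le C\log^{3/4}h.$$
Proposition 2.2 of \cite{DW} is stated for simply connected sets. Lemma \ref{lem:solid} below shows that this does not change the maximum.

\item[(F4)] \emph{Mean central limit theorem} \cite[Theorem 4]{Tyurin}. A sum of independent copies of a centered, nonconstant variable $\zeta$ can be coupled with a centered Gaussian of the same variance so that the mean absolute difference is at most $E|\zeta|^3/E\zeta^2$.

\item[(F5)] \emph{Little Grothendieck inequality} \cite{Nesterov}. If the rows of a real matrix $Y$ have Euclidean norm at most one, then $\|MY\|_F\le\sqrt{\pi/2}\,\max_\varepsilon\|M\varepsilon\|_2$ for every real matrix $M$. Here $\varepsilon$ ranges over sign vectors and $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}

\subsection{Motivation}

One could try to handle curved regions by approximating them with a quadtree. Resolving boundaries of length $B$ down to scale $h$ takes about $B/h$ leaves and misassigns about $Bh$ sites. Balancing these in Theorem \ref{thm:old} suggests a regret of about $(B/n)^{2/3}$ for fixed $k$. This approach also learns a new table on every leaf, although many leaves belong to the same region.

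Counting segmentations directly does not help. There can be $e^{cB}$ of them, so a union bound gives only $\sqrt{B/n}$. Most of these segmentations differ from one another only along thin strips, and so have nearly the same estimation error. We exploit this by chaining over the shape of one region at a time. The chain starts at a level where the cost of the table has already been paid, so each region pays it only once.

\section{Denoising with Arbitrary Segmentations}\label{sec:main}

Section \ref{sec:seg} defines the reference class. Section \ref{sec:upper} derives the scheme and its guarantees, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:alg} treats computation.

\subsection{Segmentations and perimeter}\label{sec:seg}

Connectivity always refers to nearest neighbors. Each row or column that meets a finite set $A$ contains at least two edges of $\partial A$. Hence
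\begin{equation}\label{eq:iso}
|\partial A|\ge2(\text{rows met}+\text{columns met})\ge4\sqrt{|A|}.
\end{equation}
Call a finite nonempty set $A$ \emph{solid} if both $A$ and $\mathbb Z^2\setminus A$ are connected. The next reduction is standard; compare \cite[Section 2.4]{DW}.

\begin{lem}\label{lem:solid}
If $A$ is a nonempty subset of a square $Q$, then $\one_A=\sum_i\pm\one_{A_i}$ for solid sets $A_i\subset Q$ with $\sum_i|\partial A_i|=|\partial A|$.
\end{lem}
\pf If $A$ is disconnected, split it into components. If its complement has a finite component $H$, then $H\subset Q$ and $\one_A=\one_{A\cup H}-\one_H$. In both cases the perimeters of the pieces are positive and add up to $|\partial A|$. Induct on the perimeter. \eop

A \emph{segmentation} $\mcP$ is a partition of $\mcT$ into connected sets, called regions. Its total perimeter is $B(\mcP)=\sum_{A\in\mcP}|\partial A|\in[4N,4n]$. A \emph{segmented denoiser} $F$ consists of a segmentation $\mcP_F$ and a map $f_A\in\mcS_k$ for each region. Write $F_t=f_A$ for $t\in A$. Its loss and estimated loss are
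$$
L_F=\frac1n\sum_t\Lambda\big(x_t,F_t(\cb_t)(Z_t)\big),\qquad
\tL_F=\frac1n\sum_t\ell\big(Z_t,F_t(\cb_t)\big).
$$
For $1\le m\le n$ and $4N\le B\le4n$, our performance target is
$$
D_{k,m,B}=\min\{L_F:\ |\mcP_F|\le m,\ B(\mcP_F)\le B\}.
$$
The choice $m=n$ constrains only the perimeter. The bounds are expressed through
$$
\mu=\min\Big\{m,\frac{B^2}{16n}\Big\}\in[1,n],\qquad \psi(B)=B\log^{3/4}\frac{16n}B .
$$
By Cauchy--Schwarz and (\ref{eq:iso}), every segmentation allowed in $D_{k,m,B}$ satisfies
\begin{equation}\label{eq:sigma}
\sigma(\mcP):=\sum_{A\in\mcP}\sqrt{|A|}\le\sqrt{\mu n}.
\end{equation}
The function $\psi$ increases on $(0,4n]$. With $\mcH=\{2,4,8,\dots,N\}$, we also have
\begin{equation}\label{eq:psi}
\tfrac14\psi(B)\le\min_{h\in\mcH}\,(B+n/h)\log^{3/4}h\le2\psi(B).
\end{equation}
For the left inequality, use $\psi(B)\le\max\{B,n/h\}\log^{3/4}(16h)$. For the right one, take the largest $h\in\mcH$ with $h\le8n/B$, which satisfies $h\ge4n/B$.

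\subsection{Derivation of the scheme and performance guarantees}\label{sec:upper}

Put $\xi_t(s)=\Lambda(x_t,s(Z_t))-\ell(Z_t,s)$. This is a bounded function of $Z_t$, with mean zero by (\ref{eq:unbiased}). For $u\in\mathbb R^{\mcT}$ define the random seminorm
$$
V(u)=\sum_{s\in\mcS}\sum_{\cb}\Big|\sum_tu_t\,\xi_t(s)\one\{\cb_t=\cb\}\Big|,
$$
and write $V(A)=V(\one_A)$. Then $V(A)\le C|A|$, and every segmented denoiser satisfies
\begin{equation}\label{eq:LV}
n|L_F-\tL_F|\le\sum_{A\in\mcP_F}V(A).
\end{equation}
We first bound $V$ on a single region, and then bound this sum for all segmentations at once.

\subsubsection{A single region}

\begin{lem}\label{lem:one}
For every $x$ and $u$, $EV(u)\le C\rho^{2k}\|u\|_2$. Moreover, for every $\tau\ge0$, with probability at least $1-e^{-\tau}$,
$$V(u)\le C\big(\rho^{2k}+(k+1)\sqrt\tau\big)\|u\|_2.$$
\end{lem}
\pf Let $q=P_X\Pi$ attain (\ref{eq:rho}). The square root has infinite slope at zero, so $q$ has no zero entry. Differentiating toward the row of $\Pi$ indexed by $a\in\mcX$ gives
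$$\rho_a:=\sum_z\Pi(a,z)q(z)^{-1/2}\le\rho.$$
Define a channel $\Pi'(a,z)=\Pi(a,z)q(z)^{-1/2}/\rho_a$. It has the same zeros as $\Pi$. Let $\pi$ be its largest entry that is less than one.

Fix $s$, write $\xi_t=\xi_t(s)$, and let $U_\cb=\sum_tu_t\xi_t\one\{\cb_t=\cb\}$. Since $\sum_\cb q(\cb)^{1/2}=\rho^{2k}$, Cauchy--Schwarz gives
$$
\Big(\sum_\cb E|U_\cb|\Big)^2\le\rho^{2k}\sum_\cb q(\cb)^{-1/2}EU_\cb^2=\rho^{2k}\sum_{t,t'}u_tu_{t'}\gamma_{tt'},
$$
where $\gamma_{tt'}=E[\xi_t\xi_{t'}\one\{\cb_t=\cb_{t'}\}q(\cb_t)^{-1/2}]$. This matrix is symmetric, so it suffices to prove $\sum_{t'}|\gamma_{tt'}|\le C\rho^{2k}$ for each $t$.

Let $\Pr'$ be the law under which the sites of $t+\mcW$ pass through $\Pi'$ and all other sites through $\Pi$. Changing measure gives
$$|\gamma_{tt'}|\le C\rho^{2k}\,{\Pr}'(\cb_t=\cb_{t'}).$$
This handles $t'=t$. Let $I$ be the set of $v\in t+\mcW$ for which $\Pi(x_v,\cdot)$ is not a point mass. If $t'\notin t+\bar\mcW$, then $Z_{t'}$ is independent of $(Z_t,\cb_t,\cb_{t'})$, so $\gamma_{tt'}=0$. If $t'\in(t+\mcW)\setminus I$, then $\xi_{t'}=0$ almost surely.

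It remains to treat $t'\in I$. Put $y=t'-t$. The event $\cb_t=\cb_{t'}$ requires $Z_v=Z_{v+y}$ for all $v\in I$. Reveal the sites in decreasing order of $\langle v,y\rangle$. Then $Z_{v+y}$ is known before $Z_v$, so each of these equalities has conditional probability at most $\pi$. Therefore
$$\sum_{t'\ne t}|\gamma_{tt'}|\le C\rho^{2k}|I|\pi^{|I|}\le C\rho^{2k}.$$
Summing over $s$ proves the bound on the mean.

Changing $Z_v$ changes $V(u)$ by at most $b_v=C\sum_{t:\,v\in t+\bar\mcW}|u_t|$. By Cauchy--Schwarz, $\sum_vb_v^2\le C(k+1)^2\|u\|_2^2$. Now apply (F1). \eop

Next we let the region vary. The following bound has the form of Chevet's inequality \cite{Chevet}. A related chaining bound for operator norms appears in \cite{FM}.

\begin{lem}\label{lem:chain}
Let $\mcU\subset\mathbb R^{\mcT}$ be finite, with $\|u\|_2\le r$ on $\mcU$. For every $\tau\ge0$, with probability at least $1-e^{-\tau}$,
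$$
\max_{u\in\mcU}V(u)\le C\Big[\rho^{2k}r+(k+1)\big(r\sqrt\tau+\omega(\mcU)\big)\Big].
$$
\end{lem}
\pf Take the sets $\mcU_i$ from (F2), and let $i_0$ be the least integer with $2^{i_0}\ge1+\tau+\rho^{4k}/(k+1)^2$. At level $i_0$ consider the vectors of $\mcU_{i_0}$. At each level $i>i_0$ consider the differences of a vector in $\mcU_i$ and a vector in $\mcU_{i-1}$. Level $i$ has at most $4^{2^i}$ vectors.

Apply Lemma \ref{lem:one} to each vector of level $i$, with parameter $4\cdot2^i$. The total failure probability is at most $\sum_{i\ge i_0}(4e^{-4})^{2^i}\le e^{-2^{i_0}}\le e^{-\tau}$. Otherwise, since $\rho^{2k}\le(k+1)2^{i/2}$, each vector $v$ of level $i$ satisfies $V(v)\le C(k+1)2^{i/2}\|v\|_2$.

For $u\in\mcU$, let $u^{(i)}$ be a nearest point of $\mcU_i$. As $\mcU$ is finite, $u^{(i)}=u$ for large $i$. Hence
$$
V(u)\le V(u^{(i_0)})+\sum_{i>i_0}V(u^{(i)}-u^{(i-1)})\le C(k+1)\big(2^{i_0/2}r+\omega(\mcU)\big).
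$$
Finally, $(k+1)2^{i_0/2}\le C(\rho^{2k}+(k+1)\sqrt\tau)$. \eop

\subsubsection{All segmentations at once}

Define the penalty
\begin{equation}\label{eq:pen}
\pen(\mcP)=\rho^{2k}\sigma(\mcP)+(k+1)\psi(B(\mcP)).
\end{equation}
For a quadtree segmentation, let $\pen(\mcP)$ instead be the smaller of (\ref{eq:pen}) and $\rho^{2k}\sqrt{|\mcP|n}$.

\begin{lem}\label{lem:all}
There is a constant $C_0$ such that, for every $x$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$,
$$
\sum_{A\in\mcP}V(A)\le C_0\big[\pen(\mcP)+(k+1)\sqrt{n\tau}\big]\qquad\text{for all segmentations }\mcP.
$$
\end{lem}
\pf Fix $h\in\mcH$ and tile $\mcT$ by dyadic squares of side $h$, called boxes. Put $\lambda=\log^{3/4}h$, so that $\lambda\ge1$ and $e^{-\lambda^2}\le1/h$.

\emph{Step 1: types.} The type of a connected set $A$ is the triple $(\Gamma,a,p)$, where $\Gamma$ is the family of boxes that $A$ meets, $a=|A|$, and $p=p(A)=\sum_{Q\in\Gamma}|\partial(A\cap Q)|$. Cutting along the boxes gives
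\begin{equation}\label{eq:cutboxes}
\sum_{A\in\mcP}p(A)\le B(\mcP)+4n/h.
\end{equation}
With $j=|\Gamma|$, we claim that
\begin{equation}\label{eq:type}
4j\le p,\qquad ja\le2p^2.
\end{equation}
The first inequality is clear. By (\ref{eq:iso}), $a\le p^2/16$ and $a\le hp/4$. The former settles the case $j\le9$. If $j>9$, then for each $Q\in\Gamma$ the set $A$ contains a path from $Q$ to the outside of the $3\times3$ block of boxes centered at $Q$. Within that block the path meets at least $h$ rows or $h$ columns, so the block contributes at least $2h$ to $p$. Each box lies in at most nine blocks. Thus $2hj\le9p$, and $ja\le9p^2/8$.

\emph{Step 2: one type.} Let $\mcU$ consist of the indicators of the connected sets of type $(\Gamma,a,p)$. For such a set, (F3) gives
$$
g(A)\le\sum_{Q\in\Gamma}R_Q|\partial(A\cap Q)|\le C\lambda p+4h^2\sum_{Q\in\Gamma}(R_Q-ER_Q-\lambda)_+ .
$$
By (\ref{eq:iso}), $R_Q$ is $\frac14$-Lipschitz in $g$. Each positive part therefore has mean at most $\int_\lambda^\infty e^{-8y^2}dy\le h^{-8}$. Using (\ref{eq:type}) we get $\omega(\mcU)\le C\lambda p$.

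Apply Lemma \ref{lem:chain} with $r=\sqrt a$ and parameter $10j\lambda^2$. By (\ref{eq:type}), $\sqrt{10j\lambda^2a}\le C\lambda p$. Except with probability $h^{-10j}$, all sets of this type satisfy
\begin{equation}\label{eq:good}
V(A)\le C\big[\rho^{2k}\sqrt{|A|}+(k+1)\lambda\,p(A)\big].
\end{equation}

\emph{Step 3: exceptional regions.} Call $\Gamma$ bad if (\ref{eq:good}) fails for some connected set whose family of boxes is $\Gamma$. Let $Y=\sum_{\Gamma\text{ bad}}|\Gamma|h^2$. In any segmentation, the regions that violate (\ref{eq:good}) are disjoint and covered by bad families. Their total contribution to $\sum_AV(A)$ is thus at most $CY$.

A connected family of $j$ boxes can be traced by a walk of $2(j-1)$ steps, so there are at most $(n/h^2)16^j$ such families. Each admits at most $4j^2h^4$ pairs $(a,p)$. Since $h^{4-10j}\le h^{-1}32^{-j}$,
$$
EY\le\sum_{j\ge1}\frac n{h^2}16^j\cdot4j^2h^4\cdot h^{-10j}\cdot jh^2\le\frac{4n}h\sum_{j\ge1}j^32^{-j}\le\frac{Cn}h .
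$$
Together with (\ref{eq:cutboxes}), this shows that for a suitable $C$ the variable
$$
\Delta_h=\max_\mcP\Big\{\sum_{A\in\mcP}V(A)-C\big[\rho^{2k}\sigma(\mcP)+(k+1)\lambda\,(B(\mcP)+n/h)\big]\Big\}
$$
has nonpositive mean.

\emph{Step 4: concentration.} Changing $Z_v$ changes $\sum_{A\in\mcP}V(A)$ by at most $b_v=C|\{t\in\mcT:v\in t+\bar\mcW\}|$, whatever $\mcP$ is. Moreover, $\sum_vb_v^2\le C(k+1)^2n$. By (F1), except with probability $e^{-\tau-N/h}$,
$$\Delta_h\le C(k+1)\sqrt{n(\tau+N/h)}\le C(k+1)(\sqrt{n\tau}+n/h).$$
These probabilities sum over $h\in\mcH$ to less than $0.6e^{-\tau}$. Choosing $h$ for each $\mcP$ by (\ref{eq:psi}) gives the claim with penalty (\ref{eq:pen}).

\emph{Step 5: quadtrees.} A quadtree with $m$ leaves has fewer than $2m$ nodes, so there are at most $4^m$ of them. For each, Lemma \ref{lem:one} bounds the mean of $\sum_AV(A)$ by $C\rho^{2k}\sqrt{mn}$. Apply (F1) with parameter $\tau+3m$, and use $k+1\le C\rho^{2k}$. This gives the claim with penalty $\rho^{2k}\sqrt{mn}$, with total failure probability at most $e^{-\tau}\sum_{m\ge1}(4e^{-3})^m<0.3e^{-\tau}$. \eop

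Our scheme is the segmented denoiser
\begin{equation}\label{eq:scheme}
\hat F\in\arg\min_F\big\{n\tL_F+C_0\pen(\mcP_F)\big\}.
\end{equation}
It is a function of $Z$ alone, and does not use $m$ or $B$.

\begin{theorem}\label{thm:main}
For every $k$, $x$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$, the following hold simultaneously for all $m$ and $B$:
\begin{align}
L_{\hat F}-D_{k,m,B}&\le C\Big[\rho^{2k}\sqrt{\frac\mu n}+(k+1)\frac Bn\log^{3/4}\frac{16n}B+(k+1)\sqrt{\frac\tau n}\Big],\label{eq:main}\\
L_{\hat F}-D^{\rm QT}_{k,m}&\le C\Big[\rho^{2k}\sqrt{\frac mn}+(k+1)\sqrt{\frac\tau n}\Big].\label{eq:mainqt}
\end{align}
The expectations of the left sides obey the same bounds without the terms in $\tau$.
\end{theorem}
\pf Work on the event of Lemma \ref{lem:all}. By (\ref{eq:LV}), (\ref{eq:scheme}) and (\ref{eq:LV}) again, every $F$ satisfies
\begin{align*}
nL_{\hat F}&\le n\tL_{\hat F}+C_0\pen(\mcP_{\hat F})+C_0(k+1)\sqrt{n\tau}\\
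&\le n\tL_F+C_0\pen(\mcP_F)+C_0(k+1)\sqrt{n\tau}\\
&\le nL_F+2C_0\pen(\mcP_F)+2C_0(k+1)\sqrt{n\tau}.
\end{align*}
Let $F$ be the genie's choice, and use (\ref{eq:sigma}) and the monotonicity of $\psi$. Integrating the tail adds $C(k+1)/\sqrt n$ to the expectation, which the first term absorbs. \eop

The next theorem extends \cite[Theorem 4]{MWK} to arbitrary shapes and weakens its hypothesis on quadtrees.

\begin{theorem}\label{thm:as}
Fix any infinite clean array, and let $k,m,B$ depend on $n$. If $\rho^{4k}\mu=o(n)$ and $(k+1)\psi(B)=o(n)$, then
$$\limsup_{N\to\infty}\,[L_{\hat F}-D_{k,m,B}]\le0\quad\text{a.s.}$$
Both conditions hold for every $m$ if $\rho^{2k}B=o(n)$. The same conclusion holds for $D^{\rm QT}_{k,m}$ if $\rho^{4k}m=o(n)$.
\end{theorem}
\pf In each case $k=O(\log n)$. Take $\tau=\ln n$ in Theorem \ref{thm:main}. The right sides tend to zero, and the failure probabilities are summable because $n$ runs through powers of four. Apply the Borel--Cantelli lemma.

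If $\rho^{2k}B=o(n)$, then $\rho^{4k}\mu/n\le(\rho^{2k}B/n)^2\to0$. Also $n/B\to\infty$ and $k+1=O(\log(n/B))$, which gives the second condition. \eop

\subsection{Lower bounds}\label{sec:lower}

The minimax regret is
$$\Reg(k,m,B)=\inf_{\hat X}\max_xE[L_{\hat X}-D_{k,m,B}],$$
where $\hat X$ ranges over all denoisers, possibly randomized and with knowledge of $k,m,B$.

Call $(\Pi,\Lambda)$ \emph{nontrivial} if there is an output $z_0$ for which no single reconstruction symbol minimizes $\Lambda(a,\cdot)$ for all $a$ with $\Pi(a,z_0)>0$. Otherwise one single-symbol denoiser always has the least possible loss, and the regret is zero.

Call a full-support input law $P_X$ a \emph{tie} if, at some output $z_0$, it has two Bayes-optimal reconstructions whose losses differ for some $a$ with $\Pi(a,z_0)>0$. Every nontrivial pair has a tie. Indeed, suppose there were none. The optimal loss vector on $\{a:\Pi(a,z_0)>0\}$ would then be unique for every positive posterior on this set. It would be locally constant, hence constant, and by continuity optimal at every point mass. This contradicts nontriviality.

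The use of an i.i.d.\ source with tied Bayes responses is due to Viswanathan and Ordentlich \cite{VO}. Part (b) of Theorem \ref{thm:lower} is a non-asymptotic, multi-region form of their argument. For part (a) we first convert (F3) into a statement about sets whose perimeter is at most the side of the enclosing square. Let $\mcA_p$ consist of the empty set and the solid sets $A\subset\{1,\dots,p\}^2$ with $|\partial A|\le p$.

\begin{lem}\label{lem:animal}
For all sufficiently large powers of two $p$, $\ \phi(p):=p^{-1}E\max_{A\in\mcA_p}g(A)\ge c\log^{3/4}p$.
\end{lem}
\pf Replacing each site by a $2\times2$ block maps $\mcA_p$ into $\mcA_{2p}$, and the block sums have standard deviation $2$. Hence $\phi(2p)\ge\phi(p)$.

Let $Q$ have side $h$, a power of two. By Lemma \ref{lem:solid}, $R_Q$ is attained at a solid set. Its perimeter lies in $(p/2,p]$ for some power of two $p\le4h^2$. Being connected, it is a translate of a member of $\mcA_p$ by one of $h^2$ vectors $v$. So $R_Q$ is at most twice the maximum of $O(h^2\log h)$ variables of the form $\max_{A\in\mcA_p}\pm g(A+v)/p$. Each is $\frac14$-Lipschitz and has mean at most $\phi(4h^2)$. By (F3) and (F1),
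$$c\log^{3/4}h\le ER_Q\le2\phi(4h^2)+C\sqrt{\log h}.$$
The last term is negligible for large $h$, and monotonicity of $\phi$ finishes the proof. \eop

\begin{theorem}\label{thm:lower}
Let $(\Pi,\Lambda)$ be nontrivial.
\begin{enumerate}
\item[(a)] There is a constant $N_0$ such that, for all $k$, $N\ge N_0$, $m\ge2$ and $32N\le B\le4n$,
$$\Reg(k,m,B)\ge c\,\frac Bn\log^{3/4}\frac{16n}B.$$
\item[(b)] Let $P_X$ be a tie and $q=P_X\Pi$. For all $k,m,B$, with $c$ depending also on $P_X$,
$$\Reg(k,m,B)\ge c\sum_\cb\min\big\{q(\cb),\sqrt{q(\cb)\mu/n}\big\}.$$
\item[(c)] If some full-support input law gives a uniform output, then for all $k,m,B$,
$$\Reg(k,m,B)\ge c\exp\big(-Cn/(\mu|\mcZ|^{2k})\big).$$
\end{enumerate}
Parts (b) and (c), with $\mu=m$, also hold for the regret against $D^{\rm QT}_{k,m}$.
\end{theorem}
\pf Draw the clean symbols $X_t$ independently from a full-support law $P_X$, and let $s_0\in\mcS$ be a Bayes rule for it. No denoiser has smaller expected loss than $s_0$. So $n\Reg$ is at least the expected total loss that the genie saves relative to $s_0$.

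In (a) and (b), take $P_X$ to be a tie. Let $s_0,s_1$ be Bayes rules that differ only at $z_0$, where they use the two tied symbols. Using $s_1$ at site $t$ saves
$$\zeta_t=\Lambda(X_t,s_0(Z_t))-\Lambda(X_t,s_1(Z_t)).$$
These variables are i.i.d., bounded and nonconstant. They satisfy $E[\zeta_t\mid Z]=0$, and vanish unless $Z_t=z_0$.

\emph{(a)} Let $N_0\ge16$ be a large power of two, and let $h$ be the least power of two with $h\ge\max\{N_0,32n/B\}$. Then $h\le N$. Tile $\mcT$ by boxes of side $h$. Let $p$ be the largest power of two with $2p^2\le h$. Divide the central square of side $h/2$ in each box into a $p\times p$ array of blocks of side $d=h/(2p)$.

By (F4), the sums of $\zeta_t$ over the blocks can be coupled with independent Gaussians of variance $d^2E\zeta_t^2$, with mean error at most $C$ per block. In each box $Q$, choose the member of $\mcA_p$ whose blocks have the largest sum, and let $U_Q$ be the union of those blocks. Then $U_Q$ is empty or solid, and $|\partial U_Q|\le h/2$. By Lemma \ref{lem:animal},
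\begin{equation}\label{eq:gain}
E\sum_{t\in U_Q}\zeta_t\ge c\,dp\,\phi(p)-Cp^2\ge c\,h\log^{3/4}h-Ch.
\end{equation}

We now join these sets into one region. Let $H$ consist of the first column of $\mcT$, the top rows of all boxes except for sites in the last column of $\mcT$, and one \emph{stalk} for each nonempty $U_Q$. The stalk is the vertical segment that starts just above a highest site of $U_Q$ and ends in the top row of $Q$. Then $|H|\le3n/h$, and $U=H\cup\bigcup_QU_Q$ is connected.

The set $\mcT\setminus U$ is also connected. To see this, let $K$ be the last column of $\mcT$ together with the bottom rows of all boxes, less the first column of $\mcT$. It is connected and avoids $U$. In each box $Q$, the second and last columns avoid $U$ below the top row and lead down to $K$. Consider a site of $Q$ outside $U\cup K$.
\begin{itemize}
\item If it is in the first column of $Q$, it is adjacent to the second column.
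\item If it is in a row above $U_Q$, or $U_Q$ is empty, it reaches the second or last column by moving horizontally away from the stalk.
\item Otherwise, follow a path to infinity in $\mathbb Z^2\setminus U_Q$. Stop on reaching the second column, the last column, the bottom row, or a row above $U_Q$. This path avoids the stalk, which can be entered from below only from $U_Q$.
\end{itemize}
In every case the site is joined to $K$ outside $U$.

Thus $\{U,\mcT\setminus U\}$ is a segmentation with two regions. Since $|\partial U|\le4|H|+n/(2h)$, its total perimeter is at most $2|\partial U|+4N\le29n/h\le B$. The genie may use $s_1$ on $U$ and $s_0$ elsewhere. By (\ref{eq:gain}) and the bound on $|H|$, its expected saving is at least $(n/h)(c\log^{3/4}h-C)$. For large $N_0$ the first term dominates. As $32n/B\le h\le Cn/B$, part (a) follows.

\emph{(b)} Now let $h$ be the least power of two with $h\ge\sqrt{n/\mu}$. The boxes of side $h$ form a quadtree segmentation with $n/h^2\le m$ regions and total perimeter $4n/h\le B$. For a box $Q$ and a context $\cb$, let $M$ count the sites $t\in Q$ with $Z_t=z_0$ and $\cb_t=\cb$. Its mean is $\nu=h^2q(z_0)q(\cb)$. We claim that
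\begin{equation}\label{eq:second}
EM^2\le\nu^2+C\nu.
\end{equation}
Pairs of sites with disjoint windows contribute at most $\nu^2$. Suppose that $y\ne0$ and that $\bar\mcW+y$ meets $\bar\mcW$. Put $i=|(\bar\mcW+y)\setminus\bar\mcW|<|\bar\mcW|$. Given that $t$ is counted, $t+y$ is counted with probability at most $q_{\max}^i$, where $q_{\max}=\max_zq(z)<1$.

At most $(i+1)^2$ displacements have a given $i$. Indeed, $y$ and $-y$ have the same $i$, so suppose that $y$ is lexicographically positive. Among the $i+1$ lexicographically largest points of $\bar\mcW$, some $w$ has $w+y\in\bar\mcW$. Then $w+y$ is also among these points, so both $y$ and $-y$ are differences of two of them. Since $\sum_i(i+1)^2q_{\max}^i<\infty$, (\ref{eq:second}) follows.

For each pair $(Q,\cb)$ the genie may choose the better of $s_0$ and $s_1$. Given $Z$, it saves the positive part of a sum of $M$ i.i.d.\ centered, bounded, nonconstant variables. Comparing second and fourth moments shows that this has conditional mean at least $c\sqrt M$. By H\"older's inequality and (\ref{eq:second}),
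$$E\sqrt M\ge\nu^{3/2}(EM^2)^{-1/2}\ge c\min\{\nu,\sqrt\nu\}.$$
Sum over the $n/h^2$ boxes and all contexts, and use $h\le2\sqrt{n/\mu}$.

\emph{(c)} Take $P_X$ with uniform output, $z_0$ from the definition of nontriviality, and the boxes of (b). The proof of (\ref{eq:second}) still applies. There are $a$ and $\hat x$ with $\eta=\Pr(X_t=a\mid Z_t=z_0)>0$ and $\Lambda(a,\hat x)<\Lambda(a,s_0(z_0))$. Given $Z$, all $M$ counted sites have clean symbol $a$ with probability $\eta^M$. The genie then saves $cM$ by outputting $\hat x$ at them. Jensen's inequality under the size-biased law of $M$ gives
$$E[M\eta^M]\ge\nu\,\eta^{EM^2/\nu}\ge\nu\,\eta^{\nu+C}.$$
The means $\nu$ sum to $n/|\mcZ|$ over all $(Q,\cb)$, and each is at most $4n/(\mu|\mcZ|^{2k})$. This proves (c).

Parts (b) and (c) used only quadtrees, so taking $B=4n$ gives the last assertion. \eop

Since $\sqrt{\mu/n}\le B/n$, Theorems \ref{thm:main} and \ref{thm:lower}(a) determine the rate. For every nontrivial pair and every fixed $k$, uniformly over $N\ge N_0$, $m\ge2$ and $32\sqrt n\le B\le4n$,
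\begin{equation}\label{eq:rate}
\Reg(k,m,B)=\Theta\Big(\frac Bn\log^{3/4}\frac{16n}B\Big).
\end{equation}

\subsection{Algorithms and complexity}\label{sec:alg}

We do not know how to compute (\ref{eq:scheme}) efficiently. When only the perimeter is constrained, or when the genie uses a quadtree, exact minimization is unnecessary. Running times below count arithmetic operations. No algorithm uses $m$ or $B$, and each guarantee holds simultaneously for all their values.

\begin{theorem}\label{thm:alg}
The following hold for every $x$ and $\tau\ge0$.
\begin{enumerate}
\item[(a)] A denoiser computable in time polynomial in $n$ and $|\mcS_k|$ satisfies (\ref{eq:main}) for $m=n$, with probability at least $1-e^{-\tau}$.
\item[(b)] A randomized denoiser $\hat X$, computable in time polynomial in $n$ for every $k$, satisfies
$$L_{\hat X}-D_{k,n,B}\le C\frac Bn\big(\rho^{2k}+(k+1)\log^2n\big)$$
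with probability at least $1-2n^{-2}$.
\item[(c)] A denoiser computable in time $O(n(k+\log n))$ satisfies (\ref{eq:mainqt}) with probability at least $1-e^{-\tau}$.
\end{enumerate}
\end{theorem}
\pf \emph{(a)} We use the expansion moves and the local optimality argument of \cite{BVZ}. Regard a labeling $G:\mcT\to\mcS_k$ as a segmented denoiser whose regions are its maximal connected constant sets. Let $\cut(G)$ count the adjacent pairs with different labels, so that $B(\mcP_G)=4N+2\cut(G)$. For $h\in\mcH$ put
$$
J_h(G)=n\tL_G+\beta_h\big(B(\mcP_G)+n/h\big),\qquad\beta_h=4C_0\big(\rho^{2k}+(k+1)\log^{3/4}h\big).
$$
By (\ref{eq:iso}) and (\ref{eq:psi}), the second term of $J_h$ is at least $C_0\pen(\mcP_G)$. An $f$-expansion gives the label $f$ to an arbitrary set of sites. The best $f$-expansion is found by one minimum cut \cite{BVZ}.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
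\item For each $h\in\mcH$, start from a constant labeling $G_h$.
\item While some expansion lowers $J_h(G_h)$ by more than $1/|\mcS_k|$, perform it.
\item Denoise with the labeling $G_h$ that has the least $J_h(G_h)$.
\end{enumerate}
\end{quote}

The objective can fall by at most $Cn$, so there are at most $Cn|\mcS_k|$ moves for each $h$. Fix a segmented denoiser $F$ and a final labeling $G=G_h$. Let $G^f$ be the expansion that gives label $f$ to $\{t:F_t=f\}$. An edge not cut by $F$ is affected by one of these expansions, which leaves it uncut. An edge cut by $F$ is affected by at most two. Therefore
$$
-1\le\sum_f\big[J_h(G^f)-J_h(G)\big]\le n\tL_F-n\tL_G+2\beta_h\big(2\cut(F)-\cut(G)\big).
$$
This gives $J_h(G_h)\le n\tL_F+2\beta_h(B(\mcP_F)+n/h)+1$. Take the $h$ used for the right inequality in (\ref{eq:psi}), and conclude as in Theorem \ref{thm:main}.

\emph{(b)} If $\rho^{2k}>N$, any denoiser satisfies the bound. So assume $\rho^{2k}\le N$, which makes $|\mcZ|^{2k}$ polynomial in $n$. We use a multiscale factorization norm, in the spirit of the max-norm of \cite{SS}.

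Let $d$ be the least power of two with $d\ge\log^2n$. Divide each dyadic square $Q$ into equal square cells of side $\max\{1,\operatorname{side}(Q)/d\}$. Let $\mathcal E_Q\subset\mathbb R^{\mcT}$ be the space of vectors supported on $Q$ and constant on its cells. Its dimension is at most $d^2$.

Consider matrices with rows indexed by $t\in\mcT$ and columns by pairs $(\cb,s)$. For a matrix $\Phi$ with columns in $\mathcal E_Q$, let $\|\Phi\|_Q$ be the least $\|U\|_F$ over factorizations $\Phi=UY^T$ in which the rows of $Y$ have norm at most one. By projection, the columns of $U$ may be taken in $\mathcal E_Q$. Equivalently, $\|\Phi\|_Q$ is the least $\theta$ for which there are matrices $X,X'$ with
$$
\begin{pmatrix}X&\Phi\\ \Phi^T&X'\end{pmatrix}\succeq0,\qquad\operatorname{tr}X\le\theta,\qquad X'_{ii}\le\theta\ \text{ for all }i.
$$
Thus it is a norm with a semidefinite description.

Call $\Phi$ a randomized rule if $\Phi(t,(\cb,\cdot))$ is a distribution on $\mcS$ for all $t$ and $\cb$. Define $L_\Phi$ and $\tL_\Phi$ by averaging over $s\sim\Phi(t,(\cb_t,\cdot))$ at each site. The algorithm solves, to additive accuracy one, the polynomial-size semidefinite program
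\begin{equation}\label{eq:sdp}
\min\Big\{n\tL_\Phi+\beta\sum_Q\|\Phi_Q\|_Q:\ \Phi=\sum_Q\Phi_Q\text{ is a randomized rule}\Big\},
\end{equation}
where $Q$ ranges over dyadic squares and $\beta=C(\rho^{2k}+(k+1)\log^2n)$. It then samples from the solution independently at each site.

First we bound the noise. Put $\Xi(t,(\cb,s))=\xi_t(s)\one\{\cb_t=\cb\}$, so that $n(L_\Phi-\tL_\Phi)=\langle\Xi,\Phi\rangle$ and $V(u)=\|\Xi^Tu\|_1$. With $O_Q$ the orthogonal projection onto $\mathcal E_Q$, duality gives
$$v_Q:=\max_\varepsilon\|O_Q\Xi\varepsilon\|_2=\max\{V(u):u\in\mathcal E_Q,\ \|u\|_2=1\}.$$
The unit sphere of $\mathcal E_Q$ has a $\frac12$-net of size at most $5^{d^2}$, and $v_Q$ is at most twice the maximum of $V$ on it. There are fewer than $2n$ dyadic squares. Apply Lemma \ref{lem:one} with parameter $\ln(2n^35^{d^2})$. For a suitable constant in $\beta$, with probability at least $1-n^{-2}$ we have $\sqrt{\pi/2}\,v_Q\le\beta$ for all $Q$. On this event (F5) gives, for an optimal factorization of any $\Phi_Q$,
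\begin{equation}\label{eq:dual}
|\langle\Xi,\Phi_Q\rangle|=|\langle O_Q\Xi Y,U\rangle|\le\|O_Q\Xi Y\|_F\|U\|_F\le\beta\|\Phi_Q\|_Q.
\end{equation}

Next we show that every $A\subset\mcT$ has a decomposition
\begin{equation}\label{eq:atoms}
\one_A=\sum_Qu_Q,\qquad u_Q\in\mathcal E_Q,\qquad\sum_Q\|u_Q\|_2\le C|\partial A|.
\end{equation}
By Lemma \ref{lem:solid} we may take $A$ solid. The case $A=\mcT$ is immediate, so exclude it. By planar duality, $\partial A$ is a dual cycle of length $p=|\partial A|$. Hence at most $C(1+p/h)$ dyadic squares of side $h$ contain an edge of $\partial A$.

Partition $A$ into its maximal dyadic squares, and let $A_h$ be the union of those of side $h$. This set is empty unless $h\le p$. The parent of each maximal square contains an edge of $\partial A$. It follows that $|A_h|\le Cph$, and that $A_h$ meets at most $C(1+p/(dh))$ dyadic squares $Q$ of side $\min\{dh,N\}$. For these squares $\one_{A_h\cap Q}\in\mathcal E_Q$. By Cauchy--Schwarz,
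$$\sum_Q\|\one_{A_h\cap Q}\|_2\le C\big(\sqrt{ph}+p/\sqrt d\big).$$
There are at most $\log n\le\sqrt d$ dyadic values $h\le\min\{p,N\}$. Summing over them proves (\ref{eq:atoms}).

A segmented denoiser $F$ is the randomized rule $\sum_A\one_Ae_A^T$, where $e_A(\cb,s)=\one\{f_A(\cb)=s\}$. Since $\|ue_A^T\|_Q\le\|u\|_2$ for $u\in\mathcal E_Q$, (\ref{eq:atoms}) represents it with $\sum_Q\|\Phi_Q\|_Q\le CB(\mcP_F)$. Apply (\ref{eq:dual}) both to the solution $\hat\Phi$ of (\ref{eq:sdp}) and to $F$. This yields
$$nL_{\hat\Phi}\le nL_F+C\beta B(\mcP_F)+1.$$
By (F1), sampling adds at most $C\sqrt{n\log n}\le C\beta B(\mcP_F)$, except with probability $n^{-2}$.

\emph{(c)} We use bottom-up tree pruning, as in \cite{Donoho}. Index the observed contexts in time $O(n(k+1))$. The least estimated loss on a dyadic square is found context by context, so all squares of one size take time $O(n)$. For each $h\in\mcH\cup\{1\}$, minimize
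$$n\tL_F+C_0\rho^{2k}\big(|\mcP_F|h+n/h\big)$$
over segmented denoisers on quadtrees. This takes time $O(n)$: at each square, compare keeping it whole with the sum of the optimal costs of its quadrants. Keep the best result over $h$. We have $mh+n/h\ge\sqrt{mn}$ for every $h$, and $mh+n/h\le3\sqrt{mn}$ for some $h$. So the proof of Theorem \ref{thm:main} applies. \eop

\subsection{Remarks}

\begin{enumerate}
\item Since $\rho^{2k}\le|\mcZ|^k$, the first term of (\ref{eq:mainqt}) is smaller than that of Theorem \ref{thm:old} by a factor of order at least $(k+1)\sqrt{\log(2n/m)}$. The deviation terms agree up to constants. The running time in Theorem \ref{thm:alg}(c) does not depend on $m$, whereas that of the 2-D S-DUDE is $O(nm)$.

\item For $m=n$, Theorem \ref{thm:alg} attains the expected regret bound of Theorem \ref{thm:main} in polynomial time if $|\mcZ|^{2k}=O(\log n)$ or $\rho^{2k}\ge(k+1)\log^2n$. These cases include fixed $k$ and $k$ proportional to $\log n$. In between, $k$ has order $\log\log n$, and Algorithm 1 takes quasi-polynomial time.

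\item A quadtree with $m$ leaves has total perimeter at most $B=4\sqrt{mn}$. For fixed $k$ and $m\ge64$, admitting all shapes with this perimeter raises the minimax regret from order $\sqrt{m/n}$ to order $\sqrt{m/n}\,\log^{3/4}(2n/m)$.
\end{enumerate}

\section{Examples}\label{sec:examples}

Both examples use Hamming loss with $\hat{\mcX}=\mcX$. Both are nontrivial, so (\ref{eq:rate}) applies for fixed $k$. We describe what the theorems give when $k$ grows.

\subsection{Binary symmetric channel}

Let the crossover probability lie in $(0,1/2)$. Then $\rho^{2k}=2^k$, and the uniform input gives a uniform output. Theorems \ref{thm:main} and \ref{thm:lower}(c) yield exact conditions for universality. The minimax regret against all segmentations of perimeter $B$ tends to zero if and only if $2^kB=o(n)$. Against quadtrees, it does so if and only if $4^km=o(n)$. In particular, the growth rates $k=c_1\log n$ and $m=n^\alpha$ considered in \cite[Theorem 4]{MWK} can be combined exactly when $\alpha+2c_1<1$.

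With few regions, the perimeter can be much larger. Take $k=\lfloor\frac13\log n\rfloor$, $m=\lfloor n^{1/4}\rfloor$ and $B=n/\log^2n$. Both conditions of Theorem \ref{thm:as} hold, although $2^kB/n\to\infty$. Here it is essential that each region pays for its table only once.

\subsection{Erasure channel}

Let each symbol be erased with probability $\delta\in(0,1)$. The uniform input is a tie at the erasure symbol. By symmetry and concavity it also attains (\ref{eq:rho}), so $\rho=\sqrt\delta+\sqrt{|\mcX|(1-\delta)}$. Put $q_{\min}=\min\{\delta,(1-\delta)/|\mcX|\}$. If $\mu\le nq_{\min}^{2k}$, the sum in Theorem \ref{thm:lower}(b) equals $\rho^{2k}\sqrt{\mu/n}$. In the range of Theorem \ref{thm:lower}(a) we then have
$$
c\Big[\rho^{2k}\sqrt{\frac\mu n}+\frac{\psi(B)}n\Big]\le\Reg(k,m,B)\le C\Big[\rho^{2k}\sqrt{\frac\mu n}+(k+1)\frac{\psi(B)}n\Big].
$$
So both terms of Theorem \ref{thm:main} are needed, and the first is sharp in all its parameters.

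\section{Concluding Remarks}\label{sec:conclusion}

Universal denoising is possible against regions of arbitrary shape, and for a fixed window its minimax regret is given by (\ref{eq:rate}). Three questions remain for growing windows. First, our bounds on the boundary term differ by the factor $k+1$. Second, we have shown the base $\rho$ to be optimal in the regime of small regret only when a tie attains (\ref{eq:rho}), which is not the case for the binary symmetric channel. Third, we have no polynomial-time algorithm attaining (\ref{eq:main}) in general when $k$ has order $\log\log n$, or when $k$ grows and $m$ is much smaller than $B^2/n$. We have not optimized the constants or tested the algorithms on images.

\end{document}
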